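# Stabilizing Partially Observed Linear Systems beyond Small Gain: A Phase Transition and the Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy input–output samples are needed to stabilize an unknown partially observed linear system. Zhang, Nakahira and Qu showed that this number need not depend on the state dimension $n$ if the stable part of the system meets a small-gain condition. We prove that their condition is the threshold for every learner, and we determine the complexity on its other side. Beyond the threshold, the minimax sample complexity is $e^{\Theta(n)}$, even with one unstable mode and a robustness margin that does not shrink with $n$. If the stable modes settle within $\tau$ steps, where $\log\log\tau=o(\log n)$, it falls to $\Theta(\tau\log\min\{n,\tau\})$. We also find the leading constant. For a large enough gain bound and a nondegenerate unstable part, it is the least control power that keeps the *known* plant stable against measurement noise, divided by the power of the experiment. The results cover multivariable plants, adaptive experiments and controllers of any order.

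## 1 Introduction

Many learning-based control methods start from a stabilizing controller, so the cost of finding one is a basic quantity. We consider the linear time-invariant (LTI) system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{d_u}$, $y_t\in\mathbb R^{d_y}$ and independent noise $v_t\sim\mathcal N(0,\sigma_v^2I)$. The realization is minimal and unknown.

Zhang, Nakahira and Qu [1] split the transfer function of (1) into an unstable component $F$ and a stable component $\Delta$. They identify only $F$ and obtain a sample complexity independent of $n$. Their Assumption 5.2 requires that some controller for $F$ tolerate every stable perturbation as large as $\Delta$. They argue that this is necessary for methods that ignore $\Delta$, and they propose learning some of the stable modes when it fails. This leaves open whether the assumption limits one method or the problem itself.

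*When the small-gain condition fails, how much of the stable component must be learned, and how many samples does that take?*

**Contribution.** Let $L$ bound the gain of $\Delta$, and write the small-gain condition as $L\gamma<1$. We establish the following minimax sample complexities.

| | No bound on the settling time | Settling time $\tau$ |
|---|---|---|
| $L\gamma<1$ | $O(1)$ | $O(1)$ |
| $L\gamma>1$ | $e^{\Theta(n)}$ | $\Theta(\tau\log\min\{n,\tau\})$ |

The first row is the phenomenon found in [1]. The second row is new, as are the exact constants in Theorem 5.2. What the optimal learner estimates is the response of $\Delta$ at the frequencies and input directions where its intended controller violates the small-gain inequality.

**Related Work.**

*Learning the unstable component.* For fully observed systems, this approach was introduced in [2] and developed in [3, 4]. Our estimate of $F$ uses the lifting idea of [1]: late Markov parameters are dominated by the unstable modes.

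*Hardness of stabilization.* Chen and Hazan [5] prove an exponential lower bound on the transient. Exponential lower bounds on samples appear in [6, 7], for fully observed chains of weakly coupled states. Our hard plants have a fixed unstable component and closed-loop gains bounded independently of $n$.

*Identification for control.* Tu et al. [8] show that estimating a length-$\tau$ filter in $H_\infty$ norm from predetermined inputs takes energy of order $\tau\log\tau$. Matching an experiment to the intended closed loop goes back to [9]. Least costly identification [10] and the "cost of complexity" [11] compute the energy needed by prediction-error methods from asymptotic variance formulas. These works bound the cost of an accurate model. Our lower bounds also apply to learners that never form one.

*Techniques.* Exact sup-norm minimax constants originate with Korostelev [12]. Replacing the logarithm of the dimension by that of the sparsity has an analogue in sequential testing [13]. The use of Schottky's theorem to obstruct simultaneous stabilization is known from [14]. Our counting argument uses Mecke's insertion formula [15].

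## 2 Problem Statement

**Notations.** The variable $z$ is the unit *delay*, so the plant is $P(z)=\sum_{t\ge1}P_tz^t$ with $P_t=CA^{t-1}B$. A real-rational function is *stable* if it has no pole in $|z|\le1$. The unit circle $\mathbb T$ carries normalized arc length $m$, and *symmetric* means invariant under conjugation. We write $\|\cdot\|$ for the spectral norm, $\|X\|_\infty=\sup_{\mathbb T}\|X\|$, and $\|X\|_2^2=\int\|X\|_F^2\,dm$.

**Plant class.** We have $P=F+\Delta$, with the following prior knowledge.

- $F=zC_1(I-zA_1)^{-1}B_1$, where $(A_1,B_1,C_1)$ lies in a compact set of minimal triples with $k\ge1$ states, and all eigenvalues of $A_1$ have modulus greater than one. The set of these $F$ is $\mathcal F$. It may be a single point.
- $\Delta$ is stable, $\Delta(0)=0$, its McMillan degree is at most $n-k$, and $\|\Delta\|_\infty\le L$.
- $\Delta$ has *settling time* $\tau$, meaning $\sum_{t>\tau}\|\Delta_t\|\le1/\tau$. For $\tau=\infty$ there is no such condition.

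**Learn-to-stabilize.** A learner collects $N$ samples. It may randomize, choose inputs from past observations, and reset the state to zero at any time. Its average input power is bounded: $\sum\|u_t\|^2\le N\sigma_u^2$ on every run. It then returns a causal real-rational controller $u=Ky$.

**Goal.** Fix $\delta\in(0,1)$. We seek the least $N=N(n,\tau)$ for which some learner internally stabilizes each plant in the class with probability at least $1-\delta$.

From now on, $c$ and $C$ denote constants. They may depend on $\mathcal F,L,d_u,d_y,\delta$ and $\sigma_v/\sigma_u$, but not on $n$ or $\tau$. In algorithms and proofs we rescale the signals so that $\sigma_v=1$. The input energy is then at most $E=N\sigma_u^2/\sigma_v^2$.

### 2.1 Background on robust control

A controller $K$ stabilizes $P$ exactly when $Q=K(I-PK)^{-1}$ lies in the affine set
$$\mathcal Q(P)=\{Q:\ Q,\ PQ,\ QP,\ P+PQP\text{ are stable}\}.$$
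It is recovered as $K=Q(I+PQ)^{-1}$. Put $a(z)=\det(I-zA_1)$.

**Lemma 2.1** ([16, 17]). *Let $K$ stabilize $P=F+\Delta$, with $Q$ as above.*

(a) *$\mathcal Q(P)=\mathcal Q(F)$, and $Q+a^2X\in\mathcal Q(F)$ for every stable $X$.*

(b) *For stable $H$ with $H(0)=0$, $K$ stabilizes $P+H$ if and only if $\det(I-HQ)$ has no zero in $|z|\le1$.*

(c) *If $P'$ is strictly causal, has $k$ poles in $|z|<1$ and none on $\mathbb T$, and $\|(P'-P)Q\|_\infty<1$, then $K$ stabilizes $P'$.*

## 3 Algorithm Idea

### 3.1 Which frequencies must be learned

Fix $Q$, a frequency and a unit input direction $w$. If $\|Q^*w\|<1/L$, the prior bound on $\Delta$ suffices there. Otherwise $\Delta$ must be measured to accuracy $1/\|Q^*w\|$. For a matrix $Q\in\mathbb C^{d_u\times d_y}$, this suggests the cost
$$\varphi_L(Q)=\inf\big\{\operatorname{tr}\Phi:\ \Phi\succeq0,\ \ \|Q^*w\|^2<\max\{L^{-2},\,w^*\Phi w\}\ \text{ for all unit }w\big\}.\tag{2}$$
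Here $\Phi$ represents the input spectrum. In the scalar case, $\varphi_L(Q)=|Q|^2\mathbf 1\{L|Q|\ge1\}$.

### 3.2 Trading bandwidth for accuracy

By Lemma 2.1(a), we may multiply $Q$ by any real polynomial $\chi\equiv1\pmod{a^2}$. Such a multiplier can suppress $Q$ on a small set of frequencies at almost no cost elsewhere. It can also suppress $Q$ *outside* a set of measure $b$, at the price of gain $e^{O(1/b)}$ on that set (Lemma D.1).

### 3.3 Where the state dimension enters

A bounded rational function of degree $n$ varies rapidly in only $O(n)$ places. A random arc of length $c/n$ usually misses them all. Concentrating $Q$ on that arc leads to the bound $e^{O(n)}$.

When $\tau$ is finite, there are about $\tau$ resolvable frequencies. Large estimation errors in smooth regions can be detected and suppressed. Only $O(n)$ regions require a union bound, which gives the factor $\log\min\{n,\tau\}$.

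## 4 Algorithm

For finite $\tau$, write
$$\ell=\log\tau,\qquad \nu=\log\min\{n,\tau\},\qquad b=\ell^2/\tau.$$
Before experimenting, cover $\mathcal F$ by finitely many small neighborhoods. To each center $F^\circ$, assign some $Q\in\mathcal Q(F^\circ)$ and real $d_u\times d_u$ Laurent polynomials $V,W$ with powers between $-D$ and $D$. Appendix B.2 constructs these, independently of $n$ and $\tau$.

**Step 1: Estimating the unstable component.** Let $T=2\tau$. For each input channel, apply an impulse of height $\sqrt T$ and record $2T$ outputs. Dividing by $\sqrt T$ gives estimates $h_t$ of $P_t$. Choose
$$\hat F\in\arg\min_{G\in\mathcal F}\ \max_{1\le t\le2T}\|G_t-h_t\|.$$
Select a center $F^\circ$ near $\hat F$. From a fixed finite list, select a strictly causal polynomial $\Delta^\circ$ of norm at most $L$ whose first $2D$ coefficients are close to $h_t-\hat F_t$.

**Step 2: Measuring the required frequencies.** In $d_u$ rollouts of length $\tau+2D+1$, apply the columns of $\sqrt{\tau\nu}\,z^DV$. Subtract the response of $\hat F+\Delta^\circ$. Divide the resulting matrix polynomial by $\sqrt{\tau\nu}\,z^D$ to obtain $Y$. Set $\hat\Delta=\Delta^\circ+[YW]_+$, where $[\cdot]_+$ keeps the positive powers.

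**Step 3: Designing the controller.** Partition $\mathbb T$ symmetrically into arcs of length between $b$ and $2b$, with endpoints at $\pm1$. Flag the four arcs touching $\pm1$. If $n<\tau/\ell^3$, also flag each arc on which $Y$ somewhere differs from its arc average by more than $1/2$. Choose a multiplier $\chi$ that is small on the flagged arcs, as specified in Appendix B.2. Return
$$K=\chi Q\big(I+(F^\circ+\hat\Delta)\chi Q\big)^{-1}.$$

Any unused samples carry zero input.

**What if there is no bound on the settling time?** Run Step 1 with $T=e^{O(n)}$, smooth the estimated impulse response, and concentrate $Q$ on a random arc. Appendix B.1 gives the details.

## 5 Main Results

The answer depends on three control quantities:
$$\gamma(F)=\inf_{Q\in\mathcal Q(F)}\|Q\|_\infty,\qquad J(F)=\inf_{Q\in\mathcal Q(F)}\|Q\|_2^2,\qquad \mathcal C_L(F)=\inf_{Q\in\mathcal Q(F)}\int\varphi_L(Q)\,dm.$$
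Let $\gamma$, $J$ and $\mathcal C_L$ be their suprema over $\mathcal F$. These are finite by compactness and Lemma 2.1(c). Since $u=Qv$ in closed loop, $\sigma_v^2J(F)$ is the least stationary control power that stabilizes the known plant. Let $Q_F$ be the element of least norm in the $H_2$ closure of $\mathcal Q(F)$.

**Theorem 5.1 (Phase transition).**

(a) *If $L\gamma<1$, then $N(n,\infty)=O(1)$.*

(b) *If $L\gamma>1$, there are $c_1,c_2>0$ such that $e^{c_1n}\le N(n,\infty)\le e^{c_2n}$ for all large $n$.*

**Theorem 5.2 (Exact sample complexity).** *Let $L\gamma>1$, and let $n,\tau\to\infty$ with $\log\log\tau=o(\log n)$. Define $\rho=\rho(n,\tau)$ by*
$$N(n,\tau)=\rho\,\frac{\sigma_v^2}{\sigma_u^2}\,\tau\log\min\{n,\tau\}.$$

(a) *We have $0<\mathcal C_L\le\liminf\rho\le\limsup\rho\le\mathcal C_{2L}\le J$, and $\mathcal C_L\ge J-d_u/L^2$.*

(b) *If some $F\in\mathcal F$ has $J(F)=J$ and $\|Q_F(z)\|_F\ge2\sqrt{d_u}/L$ almost everywhere on $\mathbb T$, then $\rho\to J$.*

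(c) *If the class is further restricted by $\max_t\|\Delta_t\|\le1/\log\tau$, then $\rho\to\mathcal C_L$ for every $L>1/\gamma$.*

Part (b) applies to all large $L$ whenever the relevant $Q_F$ is bounded away from zero on $\mathbb T$. In that case, learning to stabilize takes as much input energy as running the minimum-power controller for $\tau\log\min\{n,\tau\}$ steps. Part (c) describes a stable component whose gain builds up over many small Markov parameters. Neither limit depends on $\delta$, so the best guaranteed success probability jumps from zero to one at the stated constant.

**The hard plants are well conditioned.** Fix $Q\in\mathcal Q(F)$. For every $\|\Delta\|_\infty\le L$, the four maps $Q$, $PQ$, $QP$ and $P+PQP$ are bounded independently of $n$. Thus every plant in Theorem 5.1(b) has a controller with a uniform robustness margin. Moreover, all our lower bounds hold when $F$ is revealed to the learner.

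**Stabilization without identification.** For $\tau=\infty$, no finite experiment estimates $\Delta$ to small $H_\infty$ error uniformly over the class, because a narrow enough resonance is invisible. Theorem 5.1(b) shows that a randomized learner can nevertheless stabilize each plant with finitely many samples.

**Scope.** We do not treat the boundary $L\gamma=1$. Outside cases (b) and (c), the constant is located only between $\mathcal C_L$ and $\mathcal C_{2L}$. As in [1], the upper bounds use resets, assume no process noise, and let outputs grow during the experiment. We make no claim about running time.

## 6 Proof Outline

**Proof Structure.** Step 1 removes the unstable component from the data. Step 2 proves the upper bounds, and Step 3 proves the lower bounds. They are carried out in Appendices A, B and C. Appendix D proves the analytic facts, including the relations among $\mathcal C_L$, $\gamma$ and $J$ that complete Theorem 5.2.

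**Step 1.** The unstable component can be estimated with exponential accuracy.

**Lemma 6.1.** *With probability tending to one as $T\to\infty$, uniformly over the class,*
$$\|\hat F-F\|_\infty+\sum_{t=1}^T\|\hat F_t-F_t\|\le Ce^{-cT},\qquad \max_{1\le t\le T}\|h_t-\hat F_t-\Delta_t\|\le2T^{-1/4}.$$

**Step 2.** We bound the model error frequency by frequency, choose the multiplier $\chi$, and apply Lemma 2.1(c).

**Step 3.** We hide many weakly excited resonances in $\Delta$. A successful learner must then satisfy the constraint in (2) at almost all frequencies, with $\Phi$ given by its own input spectrum. The next lemma turns this into a lower bound.

**Lemma 6.2.** *Let $Q_j\in\mathcal Q(F)$, $1\ge r_j\to1$ and $\varepsilon_j\to0$. Let $X_j\subset\mathbb T$ be symmetric, with*
$$\int_{X_j}\big(1+\log^+\|Q_j(r_jz)\|\big)\,dm\to0.$$
*Suppose $\Phi_j\succeq0$ are measurable and, for all $z\notin X_j$ and unit $w$,*
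$$\|Q_j(r_jz)^*w\|^2\le\max\{L^{-2},\,w^*\Phi_j(z)w\}+\varepsilon_j.\tag{3}$$
*Then $\mathcal C_L(F)\le\liminf\int\operatorname{tr}\Phi_j\,dm$.*

Small measure of $X_j$ would not suffice, because $Q_j$ could be exponentially large there. We control that possibility with a tiny perturbation of the plant.

**Lemma 6.3.** *Let the plant be $P'+z\Theta$, where $P'=F+\Delta'$ is random and $\Theta$ is independent and uniform on $[-\beta,\beta]^{d_y\times d_u}$. For each $\delta'>0$ there is $C=C(\delta',d_u,d_y)$ with the following property. For any learner with energy at most $E$, with probability at least $1-\delta'-O(\beta\sqrt E)$, either its controller fails to stabilize or the resulting $Q$ satisfies*
$$\int\log^+\big(\beta\|Q(rz)\|\big)\,dm\le C\int\min\{1,\beta\|Q(rz)\|\}\,dm\qquad\text{for all }r\in[\tfrac12,1].\tag{4}$$

## 7 Example

Let $\mathcal F$ consist of $F=z/(1-2z)$, which is the mode $x_{t+1}=2x_t+u_t$. Then
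$$\mathcal Q(F)=\Big\{\tfrac{1-2z}{2-z}\,X:\ X\text{ stable},\ X(\tfrac12)=-3\Big\}.$$
The prefactor has modulus one on $\mathbb T$, so $\gamma=3$. The $H_2$ minimizer is $X=-\frac{9/4}{1-z/2}$. It gives $J=27/4$ and $|Q_F|\ge3/2$.

Thus the sample complexity is bounded for $L<1/3$ and exponential in $n$ for $L>1/3$. For $L\ge4/3$, in the regime of Theorem 5.2,
$$N(n,\tau)=\Big(\frac{27}4+o(1)\Big)\frac{\sigma_v^2}{\sigma_u^2}\,\tau\log\min\{n,\tau\}.$$

## Appendix A. Proof of Step 1: The Unstable Component

*Proof of Lemma 6.1.* With probability tending to one, $\|h_t-P_t\|\le T^{-1/4}$ for all $t\le2T$. Since $\|\Delta_t\|\le L$, the choice of $\hat F$ gives $\|\hat F_t-F_t\|\le2(L+1)$ for $1\le t\le2T$.

Extend $F_t=C_1A_1^{t-1}B_1$ to all integers $t$, and do the same for $\hat F$. The difference obeys the recurrence of order $2k$ whose characteristic roots are the eigenvalues of $A_1$ and $\hat A_1$. Run this recurrence backward. Its companion matrices form a compact set with spectral radii below one, so their powers decay uniformly. Hence
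$$\|\hat F_t-F_t\|\le Ce^{-c(2T-t)}\qquad\text{for all integers }t\le2T.$$
On $\mathbb T$ we have $F(z)=-\sum_{t\le0}F_tz^t$, and likewise for $\hat F$. Summing gives the first estimate, and the second follows. ∎

*Proof of Theorem 5.1(a).* Choose $Q\in\mathcal Q(\hat F)$ with $\|Q\|_\infty\le(\gamma+1/L)/2$. For a large constant $T$,
$$\|(P-\hat F)Q\|_\infty\le(L+Ce^{-cT})\|Q\|_\infty<1$$
with probability at least $1-\delta$. Apply Lemma 2.1(c). ∎

## Appendix B. Proof of Step 2: Upper Bounds

We use one standard fact twice. A rational function of degree $O(n)$ that is $O(1)$ on $\mathbb T$ has total variation $O(n)$ there. Indeed, its real and imaginary parts, unless constant, take each value $O(n)$ times.

### B.1 Upper bound in Theorem 5.1(b)

Run Step 1 with $T=\lceil e^{C_2n}\rceil$, and let $S=\lfloor T^{1/8}\rfloor$. Put
$$\hat\Delta=\sum_{t=1}^{S}(1-t/S)(h_t-\hat F_t)z^t,\qquad \hat P=\hat F+\hat\Delta.$$
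On the event of Lemma 6.1, $\hat\Delta$ is within $2/S$ of the Fejér mean of $\Delta$. In particular, $\|P-\hat P\|_\infty\le2L+1$.

The subset of $\mathbb T$ where $\|d\Delta/dz\|_F>\sqrt S$ has measure $O(n/\sqrt S)$, by the variation bound. It has $O(n)$ components, since it is defined by the sign of a trigonometric polynomial of degree $O(n)$.

Draw an arc of length $c/n$ with uniformly random center, and let $\mathcal I$ be its union with its conjugate. For small $c$ and large $n$, the concentric arc of twice the length misses the above subset with probability at least $1-\delta/2$. The Fejér kernel at angle $x$ is $O(\min\{S,1/(Sx^2)\})$. So in that event,
$$\|P-\hat P\|=O\Big(\frac{\log S}{\sqrt S}+\frac nS\Big)\le S^{-1/3}\qquad\text{on }\mathcal I.$$

Choose $Q\in\mathcal Q(\hat F)$ with $\|Q\|_\infty\le\gamma+1$. Lemma D.1(b) gives $\chi$ with $|\chi|\le[(2L+2)(\gamma+1)]^{-1}$ off $\mathcal I$ and $\|\chi\|_\infty\le e^{Cn}$, where $C$ does not depend on $C_2$. For large $C_2$, we get $\|(P-\hat P)\chi Q\|_\infty<1$. By Lemma 2.1(c), the controller $\chi Q(I+\hat P\chi Q)^{-1}$ stabilizes $P$. The samples and the energy are both $O(T)$. ∎

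### B.2 Upper bounds in Theorem 5.2

Let $R=2L$. In case (c), instead let $R=L$ and $\Delta^\circ=0$. Either way, $\tilde\Delta=\Delta-\Delta^\circ$ has norm at most $R$. Fix $c_*>\mathcal C_R$. We show that energy $c_*\tau\nu+O(\tau)$ and $O(\tau)$ samples suffice. This gives $\limsup\rho\le\mathcal C_R$.

**The experiment.** Given $F^\circ$, choose $Q\in\mathcal Q(F^\circ)$ with $\int\varphi_R(Q)\,dm<c_*$. The integrand is bounded and upper semicontinuous, so it has a strict continuous majorant with integral below $c_*$. At each point, take $\Phi$ admissible in (2) with trace below this majorant, and take $\theta$ from Lemma D.2(b). These choices remain valid on a closed arc around the point.

Compactness gives step functions $\theta(z)\in(0,1)$ and $\Phi(z)\succeq0$ on the upper half circle. Extend them by conjugation. For some $\varepsilon>0$,
$$\int\operatorname{tr}\Phi\,dm<c_*,\qquad \|\Sigma^{-1/2}Q\|\le1-6\varepsilon,\qquad\text{where }\Sigma=\theta\Phi+(1-\theta)R^{-2}I.$$

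Put $V^\circ=\Phi^{1/2}$ and $W^\circ=\theta\Phi^{1/2}\Sigma^{-1}$. For any matrices with $\|X\|\le R$ and $\|Z\|\le1+\varepsilon$,
$$\big(X(I-V^\circ W^\circ)-ZW^\circ\big)Q=\begin{bmatrix}\sqrt{1-\theta}\,X/R&-\sqrt\theta\,Z\end{bmatrix}\begin{bmatrix}\sqrt{1-\theta}\,R^{-1}I\\ \sqrt\theta\,\Phi^{1/2}\end{bmatrix}\Sigma^{-1}Q.\tag{5}$$
The first factor has norm at most $1+\varepsilon$. The remaining product has norm $\|\Sigma^{-1/2}Q\|$. So (5) has norm at most $1-5\varepsilon$.

Let $S_1$ be a symmetric union of short open arcs around the jumps. Let $V,W$ be the Fejér means of $V^\circ,W^\circ$ of degree $D$. They have real coefficients, and $\|V\|_2^2<c_*$, which gives the claimed energy.

With $V,W$ in place of $V^\circ,W^\circ$, the left side of (5) has norm at most some $M_1$ that is independent of $S_1$ and $D$. First choose $S_1$ so that $m(S_1)\log(2M_1+2)\le\mu_0(\varepsilon)/2$, with $\mu_0$ from Lemma D.1(a). Then choose $D$ so that this norm is at most $1-4\varepsilon$ off $S_1$.

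Cover $\mathcal F$ by finitely many $\|\cdot\|_\infty$-balls of radius $\varepsilon/(2\|Q\|_\infty)$ around such centers $F^\circ$. By Lemma 6.1, Step 1 finds a center with $\|F-F^\circ\|_\infty\|Q\|_\infty\le\varepsilon$. High-order Fejér means supply a finite list of polynomials $\Delta^\circ$ whose first $2D$ coefficients approximate those of any admissible $\Delta$ to any prescribed accuracy. So Step 1 can also make $\tilde\Delta_1,\dots,\tilde\Delta_{2D}$ smaller than any prescribed constant. In case (c), they are $o(1)$ by assumption.

**The noise.** By Lemma 6.1 and the settling condition, uniformly on $\mathbb T$,
$$Y=\tilde\Delta V+Z+o(1),\qquad Z(z)=(\tau\nu)^{-1/2}\sum_{t=0}^{\tau+2D}v_tz^{t-D}.$$
Here the $v_t$ are standard Gaussian matrices, independent of Step 1. Let $S_2$ be the union of the flagged arcs. We claim that, with probability $1-o(1)$,
$$\|Z\|_\infty=O(\sqrt\ell),\qquad m(S_2)=O(1/\ell),\qquad \|Z\|\le1+\varepsilon\ \text{ off }S_2.\tag{6}$$

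The first bound follows from Bernstein's inequality for trigonometric polynomials and a union bound over $O(\tau)$ equally spaced points. Bernstein's inequality then shows that the maximum of $\|Z\|$ on an arc is within $o(1)$ of its maximum on a grid of spacing $1/(\tau\ell)$. Each arc has $O(\ell^3)=e^{o(\nu)}$ grid points.

Away from the four arcs touching $\pm1$, we have $|\sum_tz^{2t}|=O(1/b)=o(\tau)$. The real and imaginary parts of the entries of $Z(z)$ therefore have covariance $(1+o(1))I/(2\nu)$. For each such arc and each fixed $x>0$,
$$\Pr(\text{grid maximum of }\|Z\|>x)\le e^{-(x^2-o(1))\nu}.\tag{7}$$
If $n\ge\tau/\ell^3$, there are at most $\tau=e^{(1+o(1))\nu}$ arcs, and (6) follows by a union bound.

Now let $n<\tau/\ell^3$. Call an arc *rough* if $\tilde\Delta V$ oscillates by more than $1/10$ on it, and *smooth* otherwise. There are $O(n)$ rough arcs, of total measure $O(1/\ell)$. By (7), with probability $1-o(1)$ we have $\|Z\|\le1+\varepsilon$ on all of them that do not touch $\pm1$.

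By Parseval's identity, the entries of an arc average of $Z$ have variance $O(1/(\tau\nu b))=O(\ell^{-2})$. So all these averages are $o(1)$ with probability $1-o(1)$. On a smooth unflagged arc it follows that $\|Z\|\le\frac12+\frac1{10}+o(1)<1$. A smooth arc away from $\pm1$ can be flagged only if its grid maximum exceeds $1/3$. By (7), the arcs with such a maximum have expected measure at most $e^{-\nu/10}=o(1/\ell)$. This proves (6).

**Stability.** The part of $YW$ discarded by $[\cdot]_+$ has at most $2D+1$ coefficients. Up to $o(1)$, they depend only on $\tilde\Delta_1,\dots,\tilde\Delta_{2D}$. We may therefore make its norm at most $\varepsilon/\|Q\|_\infty$. Apart from this part and an $o(1)$ term,
$$\Delta-\hat\Delta=\tilde\Delta(I-VW)-ZW.$$
With $\hat P=F^\circ+\hat\Delta$, the bounds above give
$$\|(P-\hat P)Q\|\le\begin{cases}1-2\varepsilon+o(1)&\text{off }S_1\cup S_2,\\ M_1+1&\text{on }S_1\setminus S_2,\\ \ell/2&\text{on }S_2.\end{cases}$$
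Apply Lemma D.1(a), for $F^\circ$, to $f=-\log(2M_1+2)\mathbf 1_{S_1}-(\log\ell)\mathbf 1_{S_2}$. The resulting $\chi$ satisfies $\|(P-\hat P)\chi Q\|_\infty<1$. Lemma 2.1(c) completes the proof. ∎

## Appendix C. Proof of Step 3: Lower Bounds

Both constructions use the filter $g_p(z)=pz/(1-(1-p)z)$, which is the generating function of a geometric distribution.

### C.1 Lower bound in Theorem 5.1(b)

Choose $F\in\mathcal F$ and $L',L''$ with $1/\gamma(F)<L''<L'<L$. Suppose that, along a subsequence, successful learners have energy at most $E$, where $E\ge n$ and $\log E=o(n)$. Let $\Theta$ be as in Lemma 6.3, with $\beta=1/E$.

For $j\le\Lambda=\lfloor n/(4d_u)\rfloor$, independently draw $\omega_j$ uniformly from $(0,\pi)$ and $R_j$ uniformly from the complex $d_y\times d_u$ matrices of norm at most $L'$. Put
$$H^p(z)=\sum_{j\le\Lambda}\big(R_jg_p(ze^{-i\omega_j})+\overline{R_j}\,g_p(ze^{i\omega_j})\big),\qquad P^p=F+z\Theta+H^p,\qquad P^0=F+z\Theta.$$
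Fix a large $n$ and let $p\to0$ along a sequence. The degree of $P^p$ is at most $n$. Since $|g_p|\le1$ on $\mathbb T$ and $g_p\to0$ uniformly away from $1$, the plant $P^p$ belongs to the class with probability tending to one.

The coefficients of $H^p$ are $O(\Lambda p)$, and the experiment is finite. Hence the data laws under $P^p$ and $P^0$ converge to each other in total variation. Let $K$ be the controller returned on data from $P^0$. Then $(\Theta,K)$ is independent of all the $(\omega_j,R_j)$.

Put $Q^p=K(I-P^pK)^{-1}$, including for $p=0$. Let $\mathcal E_p$ be the event that $K$ stabilizes $P^p$ and $Q^p$ satisfies (4). By Lemma 6.3 with $\delta'=(1-\delta)/4$, we have $\Pr(\mathcal E_p)\ge(1-\delta)/2$ for small $p$. So $\mathcal E_p$ occurs infinitely often with probability at least $(1-\delta)/2$.

Almost surely, $Q^0$ is holomorphic near every $e^{i\omega_j}$. At $z=e^{i\omega_j-ps}$, locally uniformly in $\operatorname{Re}s>0$,
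$$\det(I-H^pQ^0)\to\det\Big(I-\frac{R_jQ^0(e^{i\omega_j})}{1+s}\Big).$$
Call $j$ *bad* if $R_jQ^0(e^{i\omega_j})$ has an eigenvalue with real part above one. If some $j$ is bad, Hurwitz's theorem gives a zero of $\det(I-H^pQ^0)$ in the open disk for all small $p$. Since $(I-H^pQ^0)^{-1}=I+H^pQ^p$, the function $Q^p$ is then unstable, and $\mathcal E_p$ fails.

Given $\|Q^0(e^{i\omega_j})\|\ge1/L''$, the index $j$ is bad with probability at least some constant $c>0$. Indeed, for a matrix of norm exactly $1/L''$, the bad values of $R_j$ form a nonempty open set. Its probability is lower semicontinuous on the compact set of such matrices. Scaling the matrix up preserves badness.

So, given $(\Theta,K)$ with $m\{\|Q^0\|\ge1/L''\}\ge M_0/n$, the probability that no index is bad is at most $(1-cM_0/n)^\Lambda$. For a large constant $M_0$, this is at most $(1-\delta)/4$. There is therefore an outcome in which $\mathcal E_p$ occurs infinitely often and $m\{\|Q^0\|\ge1/L''\}<M_0/n$.

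Since $Q^p\to Q^0$ almost everywhere on $\mathbb T$, we obtain $Q\in\mathcal Q(F)$ satisfying (4) for which $X=\{\|Q\|\ge1/L''\}$ has measure at most $M_0/n$. By (4),
$$\int_X(1+\log^+\|Q\|)\,dm\le m(X)(1+\log E)+C\big(m(X)+\beta/L''\big)\to0\qquad(n\to\infty).$$
Lemma 6.2, with $L''$ and $\Phi_j=0$, gives $\mathcal C_{L''}(F)=0$. This contradicts Lemma D.3(a). ∎

### C.2 Lower bound in Theorem 5.2

Fix $F\in\mathcal F$. Suppose that, along a subsequence, successful learners have energy $E\le c_*\tau\nu$. We prove $\mathcal C_L(F)\le c_*$, using only plants in the smaller class of part (c).

Fix a small $\eta>0$, and put $L'=(1-\eta)L$ and $r=e^{-\eta/\tau}$. Constants may depend on $\eta$, except in terms written $O(\eta^s)$.

**Resonance shapes.** Let $M=\lceil\ell^2\rceil$. For $j=1,2$, put
$$p_j=(1+j\eta)M/\tau,\qquad G_j=\frac1M\sum_{l=1}^Mg_{p_j}^{\,l}.$$
This function has degree $M$, and its $t$-th coefficient is $(p_j/M)\Pr(\mathrm{Bin}(t-1,p_j)<M)$. The coefficients are nonincreasing, sum to one, and are at most $(1+2\eta)/\tau$. Summation by parts gives
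$$|G_j(z)|\le\min\{1,\ C/(\tau|1-z|)\}\qquad(|z|\le1).\tag{8}$$
By Chernoff's bound, the coefficients beyond $\tau-O(1)$ sum to $e^{-\Omega(\ell^2)}$. By the law of large numbers, uniformly on bounded subsets of $\operatorname{Re}s\ge0$,
$$G_j(e^{-s/\tau})\to\psi_j(s):=\int_0^1e^{-st/(1+j\eta)}\,dt.\tag{9}$$

Both coefficient sequences are within $2\eta+o(1)$, in absolute sum, of the sequence equal to $(1+2\eta)/\tau$ on $[1,\tau]$. Hence $\tau\|G_1-G_2\|_2^2=O(\eta)$. The envelope $\Gamma=\max\{|G_1|,|G_2|\}$ therefore satisfies $\tau\|\Gamma\|_2^2\le1+O(\sqrt\eta)$.

**Directions.** Fix a finite list $\mathcal L$ of pairs $(\xi,\zeta)$ of real polynomial vectors, of dimensions $d_y$ and $d_u$, with sup norms at most one. Include all pairs of coordinate vectors. Require that for each $\omega\in[\eta,\pi-\eta]$, the values of the list at $e^{i\omega}$ approximate every pair of complex unit vectors within $\eta$. Such a list exists by compactness. To approximate $\xi_0$ at $e^{i\omega}$, take $D$ large in
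$$(1-\eta/2)\Big[\xi_0\big(\tfrac{1+ze^{-i\omega}}2\big)^D+\overline{\xi_0}\big(\tfrac{1+ze^{i\omega}}2\big)^D\Big].$$

**The prior.** A *resonance* is a tuple $x=(\omega,\alpha,j,\xi,\zeta)$ with $\omega\in[\ell^{-2},\pi-\ell^{-2}]$, $\alpha\in\mathbb C$, $\tau^{-3}\le|\alpha|\le L'$, $j\in\{1,2\}$ and $(\xi,\zeta)\in\mathcal L$. Its transfer function is
$$H_x=h_x\,\xi\zeta^{\mathsf T},\qquad h_x(z)=\alpha G_j(ze^{-i\omega})+\bar\alpha\,G_j(ze^{i\omega}).$$
Let $\mu$ be the law under which $\omega$, $\log|\alpha|$, $\arg\alpha$, $j$ and $(\xi,\zeta)$ are independent and uniform.

A *configuration* $\Xi$ is a set of at most $\Lambda=\lfloor e^\nu/\ell^5\rfloor$ resonances whose frequencies are pairwise at least $b$ apart. Draw $\Xi$ from the Poisson process of intensity $\lambda\mu$, with $\lambda=\Lambda/\ell$, conditioned on being a configuration. Draw $\Theta$ as in Lemma 6.3 with $\beta=1/\tau$. The plant is
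$$P_\Xi=F+z\Theta+\sum_{x\in\Xi}H_x.$$
Its stable part has degree $O(\Lambda\ell^2)\le n-k$, coefficients $O(\Lambda/\tau)\le1/\ell$, and settling time $\tau$. At any point of $\mathbb T$, the nearest peak contributes at most $L'$. By (8), the other peaks contribute $O(\sum_{l\le\tau}1/(\tau bl))=O(1/\ell)$. So $P_\Xi$ is in the class for large $\tau$.

**Inserting a resonance.** Call $x$ *insertable* if $\Xi\cup\{x\}$ is a configuration. The likelihood ratio of the data under $P_\Xi+H_x$ relative to $P_\Xi$ is $e^{Z_x-E_x}$, where
$$Z_x=\sum\langle v_t,(H_xu)_t\rangle,\qquad E_x=\tfrac12\sum\|(H_xu)_t\|^2,$$
and the sums run over all samples. The prior is proportional to $\sum_l\lambda^l\mu^{\otimes l}/l!$, restricted to configurations. Singling out one coordinate gives, for every nonnegative $f$ that may also depend on $\Theta$, the data and $K$,
$$\mathbb E\sum_{x\in\Xi}f(x,\Xi\setminus\{x\})=\lambda\,\mathbb E\int_{\text{insertable}}f(x,\Xi)\,e^{Z_x-E_x}\,\mu(dx).\tag{10}$$
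Taking $f=1$ gives $\mathbb E|\Xi|\le\lambda$, so $\Pr(|\Xi|=\Lambda)\le1/\ell$.

For adaptive inputs, $\exp(-\eta Z_x-\eta^2E_x)$ still has mean one. By Markov's inequality, except with probability $e^{-\eta^2\nu}$,
$$Z_x-E_x\ge-\eta\nu-(1+\eta)E_x.\tag{11}$$
Call $x$ *weakly excited* if $E_x\le e^{-5\eta}\nu$. For such $x$, the right side of (11) is at least $-(1-\eta)\nu$.

Call $x$ *fatal for $\Xi$* if the following both hold:

- $K$ stabilizes $P_\Xi$.
- $K$ stabilizes none of the plants $P_\Xi+H_x-H_{x'}$, where $x'\in\Xi$ has the same pair $(\xi,\zeta)$ as $x$ and $|\alpha'|\le|\alpha|$.

At most $|\mathcal L|$ elements $x\in\Xi$ are fatal for $\Xi\setminus\{x\}$. To see this, suppose two such elements $x,x'$ share a pair, with $|\alpha'|\le|\alpha|$. Fatality of $x$ says that $K$ does not stabilize $P_{\Xi\setminus\{x'\}}$, while fatality of $x'$ says that it does.

Apply (10) to the indicator of fatality and use (11). Since $\ell=e^{o(\nu)}$, we obtain
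$$\mathbb E\,\mu\{x\text{ insertable, fatal and weakly excited}\}\le|\mathcal L|\,e^{(1-\eta)\nu}/\lambda+e^{-\eta^2\nu}=o(\ell^{-3}).\tag{12}$$

**The learner's spectrum.** Let $U(z)=\sum\hat u(z)\hat u(z)^*$, where $\hat u$ runs over the input polynomials of the rollouts. Identify frequencies in $(0,\pi)$ with conjugate pairs on $\mathbb T$, and let $\mathbb T_+$ be the upper half circle. Define
$$\Phi(\omega)=\frac{e^{10\eta}}\nu\int_{\mathbb T_+}\Gamma(ze^{-i\omega})^2\,U(z)\,dm(z),$$
extended by conjugation. Since $\int_{\mathbb T_+}\operatorname{tr}U\,dm\le E/2$,
$$\int\operatorname{tr}\Phi\,dm\le e^{10\eta}\|\Gamma\|_2^2E/\nu\le c_*+O(\sqrt\eta).\tag{13}$$
By (8), on $\mathbb T_+$ we have $h_x(z)\zeta(z)=\alpha G_j(ze^{-i\omega})\zeta(e^{i\omega})+O(\ell^2/\tau)$. Parseval's identity and Minkowski's inequality then give
$$\sqrt{E_x}\le e^{-5\eta}|\alpha|\sqrt{\nu\,w^*\Phi(\omega)w}+o(1),\qquad w=\overline{\zeta(e^{i\omega})}.\tag{14}$$

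**Few frequencies are exposed.** Suppose $K$ stabilizes $P_\Xi$, and let $Q=K(I-P_\Xi K)^{-1}$. Call $\omega$ *exposed* if, for some pair in $\mathcal L$, the function $q=\zeta^{\mathsf T}Q\xi$ and its value $q_0=q(re^{i\omega})$ satisfy
$$\max\{e^{4\eta}/L'^2,\ w^*\Phi(\omega)w\}\le|q_0|^2\le\tau^4.\tag{15}$$
Call $\omega$ *blocked* if it is within $\ell^{-2}$ of $0$ or $\pi$, or within $b$ of a frequency of $\Xi$. The blocked set has measure $O(\ell^{-2})$.

Let $|\Xi|<\Lambda$, and let $\omega$ be exposed and not blocked. Parametrize $z=e^{i\omega-s/\tau}$ by the disk $|s-\eta|<\eta$. On this disk, $\psi_1$ and $\psi_2$ have no zeros and their ratio is not constant. Lemma D.4, with a fixed $\kappa\le\eta/2$, supplies an index $j$ and a sign. Consider all $\alpha$ with
$$|q_0\psi_j(\eta)\alpha-(1\pm\kappa)|\le\kappa/4.$$
Since $e^{-\eta}\le\psi_j(\eta)\le1$, these satisfy $\tau^{-3}\le|\alpha|\le e^{2\eta}/|q_0|\le L'$. The corresponding resonances $x$ are insertable. Given $\omega$, they have $\mu$-probability at least $c/\ell$. By (14) and (15), they are weakly excited.

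They are also fatal. If $x'\in\Xi$ has the same pair and $|\alpha'|\le|\alpha|$, then (8) and (9) give $h_x-h_{x'}=\alpha(\psi_j(s)+o(1))$ uniformly on the disk. By Lemma D.4,
$$\det\big(I-(H_x-H_{x'})Q\big)=1-(h_x-h_{x'})q$$
has a zero there. Lemma 2.1(b) then rules out stability.

Thus (12) and Markov's inequality show that the exposed set has measure $O(\ell^{-2})$ whenever $K$ stabilizes, outside an event of probability $o(1)$. Combine this with Lemma 6.3, taking $\delta'=(1-\delta)/2$. For every large $\tau$ in the subsequence, there is an outcome in which $Q\in\mathcal Q(F)$, (4) holds, and the exposed set has measure $O(\ell^{-2})$. Fix such an outcome.

**Passing to the limit.** Write $Q_r(z)=Q(rz)$. Let $X'=\{\|Q_r\|>\tau^2\}$, and let $X''$ be the union of $X'$ with the exposed set. Off $X''$, the first inequality in (15) fails for every pair. The coordinate pairs give
$$\|Q_r\|^2\le C(1+\operatorname{tr}\Phi)\qquad\text{off }X'',\tag{16}$$
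with $C$ independent of $\eta$.

By (4), $m(X')=O(1/\ell)$. By (13) and (16), the right side of (4) therefore tends to zero. On $X'$ we have $\log\|Q_r\|\le2\log^+(\beta\|Q_r\|)$. On $X''\setminus X'$, which has measure $O(\ell^{-2})$, we have $\log^+\|Q_r\|\le2\ell$. Hence
$$\int_{X''}(1+\log^+\|Q_r\|)\,dm\to0.$$

Enlarge $X''$ to $X$ by adding the frequencies within $\eta$ of $0$ or $\pi$, and those with $\operatorname{tr}\Phi>\eta^{-1/2}$. The added set has measure $O(\sqrt\eta)$. By (16) and the Cauchy–Schwarz inequality,
$$\int_X(1+\log^+\|Q_r\|)\,dm=O(\eta^{1/4})+o(1).$$
Off $X$, approximate arbitrary unit directions by a pair in $\mathcal L$. The failure of (15), together with (16), gives for all unit $w$
$$\|Q_r^*w\|^2\le\max\{L^{-2},\,w^*\Phi w\}+O(\sqrt\eta).$$
Let $\eta\to0$, choosing $\tau$ large enough for each $\eta$. Lemma 6.2 and (13) give $\mathcal C_L(F)\le c_*$. ∎

## Appendix D. Additional Helper Lemmas

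Choose $r_0<1$ such that the zeros of $a$ lie in $|z|<r_0$ for every $F\in\mathcal F$. For $X$ holomorphic near $|z|\le r_0$, let $\Pi X$ be the polynomial of degree less than $2k$ for which $a^2$ divides $X-\Pi X$. Hermite's contour formula gives
$$\|\Pi X\|_\infty\le C_0\max_{|z|\le r_0}\|X\|,$$
uniformly over $\mathcal F$.

**Lemma D.1 (Multipliers).**

(a) *For each $\varepsilon>0$ there is $\mu_0(\varepsilon)>0$ such that, for every symmetric step function $f$ with $\int|f|\,dm\le\mu_0$, some real polynomial $\chi\equiv1\pmod{a^2}$ satisfies $|\chi|\le(1+\varepsilon)e^f$ on $\mathbb T$.*

(b) *For $\kappa\in(0,1)$ and a symmetric finite union of arcs $\mathcal I$, some real polynomial $\chi\equiv1\pmod{a^2}$ satisfies $|\chi|\le\kappa$ on $\mathbb T\setminus\mathcal I$ and $\|\chi\|_\infty\le e^{C_\kappa/m(\mathcal I)}$.*

*Proof.* Given $f$, choose a real polynomial $p$ with $\operatorname{Re}p<f$ on $\mathbb T$ and $\int(f-\operatorname{Re}p)\,dm$ small. Let $g$ be a Taylor polynomial very close to $e^p$ on the closed disk, so that $|g|\le e^f$ on $\mathbb T$. Put $\chi=g\,\Pi(1/g)$.

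In (a), the Herglotz formula shows that $g$ is close to $1$ on $|z|\le r_0$. So $\Pi(1/g)$ is close to $1$.

In (b), take $f=\log(\kappa/C_0)$ off $\mathcal I$ and $f=C/m(\mathcal I)$ on $\mathcal I$. The Poisson kernel is bounded above and below on $|z|\le r_0$. For large $C=C(\kappa)$ we therefore have $|g|\ge1$ there, and $\|\Pi(1/g)\|_\infty\le C_0$. ∎

**Lemma D.2 (The pointwise cost).**

(a) *$\varphi_L$ is upper semicontinuous, $0\le\varphi_L(Q)\le\|Q\|_F^2$, and $\varphi_L(Q)\ge\|Q\|^2$ if $L\|Q\|\ge1$.*

(b) *If $\Phi$ is admissible in (2), then $QQ^*\prec\theta\Phi+(1-\theta)L^{-2}I$ for some $\theta\in(0,1)$.*

(c) *$\varphi_L(Q)=\|Q\|_F^2$ if $\|Q\|_F^2\ge d_u/L^2$.*

*Proof.* (a) Admissibility is an open condition on $Q$, and $QQ^*+\varepsilon I$ is admissible. For the last claim, test (2) on a top singular vector.

(b) This is a form of the S-lemma. By the Toeplitz–Hausdorff theorem, the pairs
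$$\big(w^*(\Phi-QQ^*)w,\ \ w^*(L^{-2}I-QQ^*)w\big),\qquad\|w\|=1,$$
form a compact convex set. It misses the closed negative quadrant. Strict separation gives $\theta\in[0,1]$, which can be perturbed into $(0,1)$.

(c) Take traces in (b). ∎

**Lemma D.3 (The constant).**

(a) *If $L\gamma(F)>1$, then $\mathcal C_L(F)>0$.*

(b) *$J(F)-d_u/L^2\le\mathcal C_L(F)\le J(F)$. Equality holds on the right if $\|Q_F\|_F\ge2\sqrt{d_u}/L$ almost everywhere on $\mathbb T$.*

*Proof.* (a) If $\mathcal C_L(F)=0$, there are $Q_j\in\mathcal Q(F)$ with $\int_{\{L\|Q_j\|\ge1\}}\|Q_j\|^2\,dm\to0$. Let $Q_{j,l}$ be the $l$-th Fejér mean of $Q_j$. For fixed $l$, we have $\|Q_{j,l}\|_\infty\le1/L+o(1)$. The $Q_j$ are bounded in $H_2$, so $Q_j-Q_{j,l}=O(1/l)$ on $|z|\le r_0$, uniformly in $j$. Since $Q_{j,l}+\Pi(Q_j-Q_{j,l})\in\mathcal Q(F)$, we get $\gamma(F)\le1/L+O(1/l)$. Let $l\to\infty$.

(b) The inequalities follow from Lemma D.2(a) and (c). Under the extra hypothesis, pointwise,
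$$\varphi_L(Q)\ge\|Q\|_F^2-\|Q-Q_F\|_F^2,$$
because the right side is nonpositive wherever Lemma D.2(c) does not apply. By orthogonality, the right side integrates to $J(F)$ for each $Q\in\mathcal Q(F)$. ∎

*Proof of Lemma 6.2.* The infimum defining $\mathcal C_L(F)$ is unchanged over the $H_2$ closure of $\mathcal Q(F)$. This follows from upper semicontinuity and Fatou's lemma applied to $\|Q\|_F^2-\varphi_L(Q)$. The closure contains $Q+a^2X$ for every $Q\in\mathcal Q(F)$ and every $X\in H_2$ with real coefficients.

Pass to a subsequence with $\int\operatorname{tr}\Phi_j\,dm\to c_*<\infty$. Let $g_j$ be the outer function, positive at zero, with modulus $1/\max\{1,L\|Q_j(r_jz)\|\}$ on $X_j$ and modulus one elsewhere. By hypothesis, $g_j\to1$ locally uniformly.

The functions $\tilde Q_j(z)=g_j(z)Q_j(r_jz)$ satisfy the bound (3) almost everywhere. In particular,
$$\|\tilde Q_j\|_F^2\le\operatorname{tr}\Phi_j+d_u(L^{-2}+\varepsilon_j),$$
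so they are bounded in $H_2$. The $Q_j$ are therefore locally uniformly bounded, and $Q_j-\tilde Q_j\to0$ on $|z|\le r_0$. Hence $Q_j'=\tilde Q_j+\Pi(Q_j-\tilde Q_j)$ lies in the closure of $\mathcal Q(F)$, and $\|Q_j'-\tilde Q_j\|_\infty\to0$.

Take a small symmetric union of arcs $\mathcal I$, and take $\chi$ from Lemma D.1(b) with $\kappa=1/2$. For $s\in(0,1)$, put $\chi_s=1-s+s\chi$. Then $\chi_sQ_j'$ is still in the closure. Off $\mathcal I$ we have $|\chi_s|\le1-s/2$, so for large $j$ the matrix $\Phi_j$ is admissible in (2) for $\chi_sQ_j'$. On $\mathcal I$, use $\varphi_L\le\|\cdot\|_F^2$. This gives
$$\mathcal C_L(F)\le(1+s\|\chi\|_\infty)^2\big(c_*+d_uL^{-2}m(\mathcal I)\big).$$
Let $s\to0$, and then $m(\mathcal I)\to0$. ∎

*Proof of Lemma 6.3.* The Kullback–Leibler divergence between the data laws under $P'+z\Theta$ and $P'$ is at most $\|\Theta\|^2E/2$. By Pinsker's inequality, at a cost $O(\beta\sqrt E)$ in probability, we may treat $\Theta$ as independent of $(P',K)$.

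Given $(P',K)$, let $S$ be the set of $\Theta$ in the cube for which $K$ stabilizes. Put $\delta''=\delta'/(d_ud_y)$. By Fubini's theorem, the points of $S$ on an axis-parallel line that meets $S$ in relative length below $\delta''$ have probability at most $\delta'$.

Take any other point of $S$, and let $q$ be an entry of the resulting $Q$. By Lemma 2.1(b), $1-tzq(z)$ has no zero in the closed disk for all $t$ in a subset of $[-2\beta,2\beta]$ of length at least $2\delta''\beta$. For these $t$, Jensen's formula gives
$$\int\log|1-tw|\,dm=0,\qquad w=rz\,q(rz).$$
Average over these $t$, and consider two cases at each point.

- If $\beta|w|\le1/4$, then $\log|1-tw|\ge-4\beta|w|$.
- Otherwise write $\log|1-tw|=\log(\beta|w|)+\log(|t-1/w|/\beta)$. The last term has average at least $\log\delta''-1$.

In both cases, the average is at least $\log^+(\beta|w|)-C\min\{1,\beta|w|\}$. Integrate and sum over the entries. Passing from entries to the matrix norm costs only a constant on the set $\{\beta\|Q(rz)\|>1\}$, which the right side of (4) absorbs. ∎

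The last lemma uses Schottky's theorem [18]: a holomorphic function on a disk that omits $0$ and $1$, and has modulus at most $4$ at the center, is bounded by an absolute constant on the concentric disk of half the radius.

**Lemma D.4 (Robust destabilization).** *Let $\psi_1,\psi_2$ be holomorphic and zero-free on an open disk with center $s_0$, with $\psi_1/\psi_2$ not constant. For every sufficiently small $\kappa>0$ the following holds. For each holomorphic $q$ with $q(s_0)\ne0$, there are $j\in\{1,2\}$ and a sign such that $1-qh$ has a zero in the disk whenever $h$ is holomorphic and*
$$\big|q(s_0)\psi_j(s_0)\,h/\psi_j-(1\pm\kappa)\big|\le\kappa/2\quad\text{throughout the disk.}$$

*Proof.* Normalize so that $q(s_0)=\psi_j(s_0)=1$, and let $\kappa\le1/10$. Suppose all four choices have counterexamples $h_j^\pm$. The functions $f_j^\pm=\psi_j/h_j^\pm$ satisfy $|f_j^\pm-1|\le2\kappa$ and $|f_j^+-f_j^-|\ge\kappa/2$. The holomorphic function
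$$\frac{q\psi_j-f_j^+}{f_j^--f_j^+}$$
omits $0$ and $1$ and has modulus at most $4$ at $s_0$. By Schottky's theorem, $q\psi_j=1+O(\kappa)$ on the disk of half the radius, for both $j$, with an absolute constant. Hence $\psi_1/\psi_2=1+O(\kappa)$ there. This is false once $\kappa$ is below a threshold that depends only on $\psi_1$ and $\psi_2$. ∎
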